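# Minimum Cost Flow With One Concave Arc, and Integer Mean-Standard Deviation Flow, Are NP-Hard

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study minimum cost flow when a single arc has a non-convex cost. Fix a function $g$ that is three times continuously differentiable near a rational point where $g''<0$, and whose value and first two derivatives there are computable in polynomial time. Both $\sqrt z$ and $-z^2$ qualify. We prove that minimizing a linear cost plus $g$ of the flow on one arc is NP-hard, even on acyclic planar networks of treewidth three with one source and one sink. This settles the complexity of concave-cost network flow with a fixed number of non-linear arcs. The reduction uses capacities and costs written in binary. For concave $g$, the problem is tractable if either is given by small integers, or if the treewidth is two.

We also prove that the mean-standard deviation minimum cost flow problem with independent arc costs is NP-complete when flows must be integer. This holds on two nodes joined by parallel arcs. It also holds on series-parallel networks with polynomially bounded integer means and variances and large capacities. The integer mean-variance problem is polynomial, so the known parametric reduction between the two continuous problems has no exact polynomial-time analogue for integer flows unless P = NP.

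## 1 INTRODUCTION

In a minimum cost flow (MCF) problem, supplies must be shipped to demands through a capacitated network as cheaply as possible. Polynomial algorithms are available when arc costs are linear [2] or convex, even if flows must be integer [14]. Economies of scale and aversion to risk both lead to objectives outside this class.

Boyles and Waller [4] modeled risk by adding a multiple of the variance of the total cost to its mean, giving the mean-variance problem (MVMCF). Gokalp, Boyles, and Unnikrishnan [10] replaced the variance by the standard deviation (MSDMCF). Their objective is convex but not separable. They showed that it can be minimized by searching for a single weight and solving an MVMCF at each step. They extended the method to other convex objectives built from two additive criteria, and proposed the case of a concave second criterion for future work. Their analysis uses both convexity of the objective and divisibility of the flow.

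The simplest concave second criterion is a function of the flow on one arc. Concave-cost flow is NP-hard when many arcs are non-linear [12], even on narrow grids [1]. Guisewite and Pardalos [13] and Klinz and Tuy [18] gave polynomial algorithms for one concave arc in an uncapacitated network with one source. Tuy et al. [25] extended this to fixed numbers of sources and concave arcs. For general networks, Del Pia [6, Section 2.1.3] records the complexity with a fixed number of non-linear arcs as unknown, and gives an approximation scheme for quadratic costs.

Two kinds of negative results come close to this question. Over general polytopes, minimizing a quadratic with one negative eigenvalue is NP-hard [22], as is minimizing a product of two linear functions [20]. Those reductions do not produce network constraints. On networks, the minimum cost can have exponentially many breakpoints as a function of the amount shipped [26, 23], and it is NP-hard to decide whether the successive shortest path algorithm ever uses a given arc [7]. These results make the cost curve expensive to trace, but leave open whether one can optimize over it by other means.

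For discrete mean-standard deviation problems with independent costs, the complexity literature concerns mainly binary variables [5]. Spanning trees [15] and unconstrained selection [24] are polynomial, and paths admit a quasi-polynomial algorithm [21]. We know of no earlier NP-hardness result for integer flows with independent costs.

In this paper, we show that dropping either convexity or divisibility leads to an NP-hard problem, although in both cases only one scalar has to be found. Section 2 states the problems and outlines the proofs. Section 3 treats one non-linear arc, and Section 4 applies that result to other objectives. Section 5 treats integer flows, and Section 6 concludes. The appendix gives tractable cases that delimit the first result.

## 2 PROBLEM STATEMENT

### 2.1 Problem formulation

Consider a directed network with $n$ nodes and $m$ arcs. Let $\mathcal X$ be the set of flows $\mathbf x$ that meet the node supplies and demands and satisfy $\mathbf 0\le\mathbf x\le\mathbf u$. Unless stated otherwise, all data are rational and written in binary.

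For a fixed function $g$, the single non-linear arc problem takes a network, linear costs $\boldsymbol\mu$, and an arc $e$:

$$\min\{\boldsymbol\mu^T\mathbf x+g(x_e):\mathbf x\in\mathcal X\}.\tag{SNAMCF($g$)}$$

**Assumption 1.** There are a rational $z_0\ge0$ and a number $\rho>0$ such that $g$ is three times continuously differentiable on $[z_0,z_0+\rho]$ and $g''(z_0)<0$. The numbers $g(z_0)$, $g'(z_0)$, and $g''(z_0)$ can be approximated within $2^{-k}$ in time polynomial in $k$.

In the second problem, the arc costs are independent, with means $\boldsymbol\mu$ and diagonal covariance matrix $\mathbf V$. For a weight $\bar\lambda>0$, the integer mean-standard deviation problem is

$$\min\{\boldsymbol\mu^T\mathbf x+\bar\lambda\sqrt{\mathbf x^T\mathbf V\mathbf x}:\mathbf x\in\mathcal X\cap\mathbb Z^m\}.\tag{IMSDMCF}$$

Hardness statements refer to deciding whether the optimal value is at most a given rational number.

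### 2.2 Proposed approach

In both reductions, the objective is nearly constant along a one-parameter family of flows. The small variation that remains encodes an NP-complete problem. Our main contributions are the following.

1. SNAMCF($g$) is NP-hard for every $g$ satisfying Assumption 1, on planar networks of treewidth three (Theorem 1).
2. This yields hardness for several standard objectives, a dichotomy for piecewise polynomial $g$, and a lower bound under the Exponential Time Hypothesis (Corollaries 1–3).
3. IMSDMCF is NP-complete on two nodes, and also on series-parallel networks with small integer costs (Theorem 2).

The first reduction builds on Zadeh's recursive network [26]. The use of two oppositely perturbed copies to encode a number problem is due to Disser and Skutella [7], who perturb costs and run the copies side by side. We perturb capacities and place the copies in series, which makes the absolute error of each subset sum appear in the minimum cost itself. Canceling a concave term against a polyhedral approximation is in the spirit of [20, 22]. The second reduction uses congruences to encode truth assignments in a simultaneous approximation problem, as in Lagarias [19].

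### 2.3 Relevance to the MVMCF

Write $V(\mathbf x)=\mathbf x^T\mathbf V\mathbf x$, and suppose that this is positive on $\mathcal X$. For continuous flows, a minimizer $\mathbf x(\lambda)$ of $\boldsymbol\mu^T\mathbf x+\lambda V(\mathbf x)$ solves MSDMCF whenever

$$\bar\lambda=2\lambda\sqrt{V(\mathbf x(\lambda))}.\tag{1}$$

For positive definite $\mathbf V$, this equation has exactly one root [10].

Part of this survives for integer flows, by a standard argument [3, 17]. Let $\mathbf x^*$ solve IMSDMCF, and put $\sigma=\sqrt{V(\mathbf x^*)}$. The inequality $\sqrt{V(\mathbf x)}\le\sigma/2+V(\mathbf x)/(2\sigma)$ is tight at $\mathbf x^*$. Hence $\mathbf x^*$ solves the integer MVMCF with $\lambda=\bar\lambda/(2\sigma)$.

However, a root of (1) need not give an optimal integer flow. Send one unit over two parallel arcs with (mean, variance) equal to $(0,16)$ and $(2,1)$, and let $\bar\lambda=1$. Both $1/8$ and $1/2$ are roots, with objective values $4$ and $3$. Theorem 2 shows that the difficulty of choosing the weight is inherent.

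## 3 ONE NON-LINEAR ARC

We reduce from Subset Sum [9]. The input consists of positive integers $a_1,\dots,a_q$ and $T$. The question is whether some set $S$ has $a(S)\equiv\sum_{i\in S}a_i=T$. After doubling all numbers and adding an item of size one, we may assume that

$$a_1=1,\qquad a_2,\dots,a_q,T\text{ are even},\qquad T\le A\equiv a_1+\dots+a_q.$$

Put $N=2^{q+1}$ and $\varepsilon_0=1/(8A)$, and write $[z]^+=\max\{z,0\}$.

### 3.1 Nested bridges

For $\varepsilon\in\{\varepsilon_0,-\varepsilon_0\}$ and $0\le k\le q$, define

$$U_k=2^k+\varepsilon(a_1+\dots+a_k-2T).$$

Starting from $B_{-1}=\emptyset$, define sets by repeated reflection:

$$B_k=B_{k-1}\cup\{U_k\}\cup\{2U_k-b:b\in B_{k-1}\}.$$

**Lemma 1.** *We have $B_k=\{j+\varepsilon d_j:1\le j<2^{k+1}\}$, where the integers $d_j$ do not depend on $\varepsilon$. In some order, they are the numbers*

$$a_1+\dots+a_i+2a(S)-2T,\qquad 0\le i\le k,\quad S\subseteq\{i+1,\dots,k\}.\tag{2}$$

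*In particular, $|\varepsilon d_j|\le1/4$. For $k=q$, some $d_j$ is zero if and only if the Subset Sum instance has a solution.*

*Proof.* We use induction on $k$. The point $U_k$ has $j=2^k$ and corresponds to $i=k$, $S=\emptyset$. The points of $B_{k-1}$ account for the pairs $(i,S)$ with $i<k$ and $k\notin S$. Reflection sends $j$ to $2^{k+1}-j$, and sends the number (2) to

$$2(a_1+\dots+a_k-2T)-\big(a_1+\dots+a_i+2a(S)-2T\big)=a_1+\dots+a_i+2a(S')-2T,$$

where $S'=\{i+1,\dots,k\}\setminus S$. This accounts for all pairs $(i,S')$ with $k\in S'$.

Every number in (2) has absolute value at most $2A$, which gives the bound. If $i\ge1$, the number is odd. If $i=0$, it equals $2(a(S)-T)$. □

Figure 1 builds acyclic networks $G_k(\varepsilon)$ whose cost curves break at these points. For now, arcs without a stated capacity are uncapacitated.

**FIGURE 1: Construction of $G_q(\varepsilon)$**

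```
G[-1] <- one arc (s[-1], t[-1]) of cost 0
for k = 0, ..., q do
    G[k] <- G[k-1] with new nodes s[k], t[k] and five new arcs:
        (s[k], s[k-1]), (t[k-1], t[k])    cost 0, capacity U[k]
        (s[k], t[k-1]), (s[k-1], t[k])    cost 2^k - 1/2
        (s[k], t[k])                      cost 2^(k+1) - 1
```

**Lemma 2.** *The minimum cost of sending $F\ge0$ units from $s_k$ to $t_k$ in $G_k(\varepsilon)$ is*

$$\phi_k(F)=\sum_{b\in B_k}[F-b]^+.$$

*Proof.* This is clear for $k=-1$. Let $k\ge0$, $U=U_k$, and $C=2^k-1/2$. First omit the arc $(s_k,t_k)$.

Suppose that $y$ units pass through $G_{k-1}$, and that the two new capacitated arcs carry $p$ and $p'$. The two arcs of cost $C$ then carry $p-y$ and $p'-y$, and $F=p+p'-y$. Suitable $p,p'\in[y,U]$ exist exactly when $y\le\min\{F,2U-F\}$. For a given $y\ge0$, the least cost is

$$C(F-y)+\phi_{k-1}(y).$$

The slopes of $\phi_{k-1}$ are at most $|B_{k-1}|=2^k-1<C$, so the largest admissible $y$ is optimal. The minimum cost is therefore

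$$\begin{cases}\phi_{k-1}(F),&0\le F\le U,\\ 2C(F-U)+\phi_{k-1}(2U-F),&U\le F\le2U.\end{cases}$$

By Lemma 1, $B_{k-1}\subset(0,U)$. Thus the slope is $2^k-1$ just before $U$, and $2C-(2^k-1)=2^k$ just after it. It then increases by one at each point $2U-b$ with $b\in B_{k-1}$, ending at $2^{k+1}-1$. The omitted arc has exactly this cost, so restoring it extends the last linear piece to infinity. □

### 3.2 Two copies in series

Identify the sink of $G_q(\varepsilon_0)$ with the source of $G_q(-\varepsilon_0)$. Call the resulting network $H$, its source $s$, and its sink $t$. Let $\phi(F)$ be the minimum cost of sending $F$ units through $H$. This function is nondecreasing.

**Lemma 3.** *On $[1/2,N-1/2]$, write $\phi(F)=F^2-F+\omega(F)$. If the Subset Sum instance has a solution, then $\omega$ vanishes at some point of this interval. Otherwise, $\omega\ge\varepsilon_0/2$ throughout.*

*Proof.* Put $h_j=\varepsilon_0|d_j|\le1/4$. By Lemmas 1 and 2,

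$$\begin{aligned}\phi(F)&=\sum_{j=1}^{N-1}\Big([F-j-h_j]^++[F-j+h_j]^+\Big)\\&=\sum_{j=1}^{N-1}\Big(2[F-j]^++\big[h_j-|F-j|\big]^+\Big).\end{aligned}$$

Let $j\in\{1,\dots,N-1\}$ be nearest to $F$, and let $\tau=|F-j|\le1/2$. Summing an arithmetic progression gives

$$\sum_{i=1}^{N-1}2[F-i]^+=F^2-F+\tau(1-\tau).$$

Of the remaining terms, only the $j$th can be nonzero. Hence

$$\omega(F)=\tau(1-\tau)+[h_j-\tau]^+.$$

If $d_j=0$, then $\omega(j)=0$. In all cases, $\omega(F)\ge\tau/2+[h_j-\tau]^+\ge h_j/2$, which is at least $\varepsilon_0/2$ when $d_j\ne0$. The last statement of Lemma 1 completes the proof. □

### 3.3 Canceling the parabola

On a short interval, $g$ is close to a concave parabola. We scale $H$ so that the two parabolas cancel, leaving only $\omega$.

**Theorem 1.** *If $g$ satisfies Assumption 1, then SNAMCF($g$) is NP-hard. This holds with $\boldsymbol\mu\ge\mathbf0$, on acyclic planar networks of treewidth three with one source and one sink. It is also NP-hard to compute the optimal value within $2^{-k}$, where $k$ is given in unary.*

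*Proof.* Let $\beta^*=-g''(z_0)/2>0$, and let $\Gamma$ bound $|g'''|/6$ on $[z_0,z_0+\rho]$. Fix a rational constant $c$, depending only on $g$, with

$$0<c\le\min\Big\{1,\ \rho,\ \frac{\beta^*}{16(\Gamma+3)}\Big\}.$$

Put $\delta=c\varepsilon_0/N^3$. Compute rationals $g_0$, $g_1$, and $\beta$ within $\delta^3$, $\delta^2$, and $\delta$ of $g(z_0)$, $g'(z_0)$, and $\beta^*$, respectively. Then $\beta\ge\beta^*/2$ and $\delta N\le\rho$. For $0\le F\le N$, Taylor's theorem gives

$$\big|g(z_0+\delta F)-(g_0+g_1\delta F-\beta\delta^2F^2)\big|\le(\Gamma+3)\delta^3N^3\le\eta,\qquad \eta\equiv\frac{\beta\delta^2\varepsilon_0}{8}.\tag{3}$$

Multiply the capacities of $H$ by $\delta$ and its costs by $\beta\delta$. Sending $\delta F$ units through it now costs $\beta\delta^2\phi(F)$. Add a source $r$ that must send $D=z_0+\delta(N-1/2)$ units to $t$, and add three arcs:

| Arc | Capacity | Linear cost |
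|---|---|---|
| $e=(r,s)$ | $D$ | $\ell=[\beta\delta-g_1]^+$ |
| $(s,t)$ | $z_0$ | $0$ |
| $(r,t)$ | $\delta(N-1)$ | $\kappa=[g_1-\beta\delta]^+$ |

The network is acyclic, so giving capacity $D$ to each uncapacitated arc excludes no flow.

The feasible values of $x_e$ are exactly $z_0+\delta F$ with $F\in[1/2,N-1/2]$. Since $\phi$ is nondecreasing, it is optimal to fill $(s,t)$ and send the remaining $\delta F$ units through $H$. The best objective value for a given $F$ is thus

$$\ell(z_0+\delta F)+\kappa\delta(N-\tfrac12-F)+\beta\delta^2\big(F^2-F+\omega(F)\big)+g(z_0+\delta F).$$

Substitute the approximation (3). The quadratic terms cancel, and the linear terms cancel because $\kappa-\ell=g_1-\beta\delta$. The value is therefore within $\eta$ of

$$\zeta_0+\beta\delta^2\omega(F),\qquad\text{where }\zeta_0=g_0+\ell z_0+\kappa\delta(N-\tfrac12).$$

By Lemma 3, the optimum is at most $\zeta_0+\eta$ if the Subset Sum instance has a solution, and at least $\zeta_0+3\eta$ otherwise. We take $\zeta=\zeta_0+2\eta$ as the threshold. All numbers, including $\eta$, are computed in polynomial time. This proves both hardness claims.

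Finally, consider the underlying undirected graph. The nodes $s_{k-1},t_{k-1},s_k,t_k$ form a $K_4$, and consecutive copies of $K_4$ share one edge. The remaining edges lie in two triangles: one on $s$, $t$, and the middle node of $H$, and one on $r,s,t$. The graph is therefore obtained from triangles and copies of $K_4$ by repeatedly gluing along an edge. This operation preserves planarity and treewidth at most three. □

## 4 APPLICATION TO OTHER NON-CONVEX COST PROBLEMS

Several familiar models contain SNAMCF($g$). If each unit shipped draws its own independent cost, the variance is linear in the flow and the standard deviation is concave. If arc costs are normal, minimizing a percentile below the median gives MSDMCF with a negative weight.

**Corollary 1.** *The following problems are NP-hard on planar networks of treewidth three:*

1. *minimizing $\boldsymbol\mu^T\mathbf x+\bar\lambda\sqrt{vx_e}$ for any fixed rational $\bar\lambda>0$, or minimizing $\boldsymbol\mu^T\mathbf x-vx_e^2$, with integer data and $v>0$, over either real or integer flows;*
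2. *the continuous MSDMCF with any fixed rational $\bar\lambda<0$, independent costs, and only two arcs of positive variance;*
3. *minimizing the product of two non-negative linear functions of the flow;*
4. *the uncapacitated transportation problem with one non-linear arc, for any $g$ satisfying Assumption 1.*

*Proof.* For part 1, apply Theorem 1 to $\bar\lambda\sqrt z$ or $-z^2$ at $z_0=1$. Rescale flows by a perfect square that clears the denominators of the capacities and supplies. Then rescale the objective to make $\boldsymbol\mu$ and $v$ integer. A concave objective attains its minimum at a vertex, and the vertices are now integer.

For part 2, take $g(z)=\bar\lambda\sqrt{1+z^2}$ and $z_0=0$. Move the supply to a new node joined to $r$ by one arc, which must carry $D$. Give this arc mean zero and variance $1/D^2$, and give $e$ variance one.

For part 3, take $g(z)=-1/z$ and $z_0=1$, with $g_0=-1$ and $g_1=\beta=1$. Then $\ell=0$ and $\kappa<1$, so $\zeta<0$. Add the same new arc, this time with cost $-\zeta/D$, and call the new cost vector $\boldsymbol\mu'$. The condition $\boldsymbol\mu^T\mathbf x-1/x_e\le\zeta$ becomes $x_e\cdot\boldsymbol\mu'^T\mathbf x\le1$.

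For part 4, use the standard transformation [2]. Replace each arc $(i,j)$ by a node of demand $u_{ij}$, served from $i$ at the original cost and from $j$ at no cost. Increase the supply of $j$ by $u_{ij}$. This only subdivides the underlying graph. □

Parts 1 and 3 extend the hardness results of [22] and [20] to network constraints. Theorem 1 and part 4 show that the polynomial result of [25] needs both the absence of capacities and the bound on the number of sources, unless P = NP.

For piecewise polynomial costs, negative curvature is the exact dividing line.

**Corollary 2.** *Fix a continuous $g$ on $[0,\infty)$ made of finitely many polynomial pieces, with rational coefficients and breakpoints. Computing the optimal value of SNAMCF($g$) within $2^{-k}$, with $k$ in unary, is NP-hard if $g''<0$ somewhere. Otherwise it takes polynomial time.*

*Proof.* If $g''<0$ somewhere, Assumption 1 holds at a nearby rational point. Otherwise, define

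$$\Phi(z)=\min\{\boldsymbol\mu^T\mathbf x:\mathbf x\in\mathcal X,\ x_e=z\}.\tag{4}$$

The function $\Phi$ is convex, and its domain and values can be computed by linear programming. Hence $\Phi+g$ is convex on each piece of $g$. Its Lipschitz constant and the length of its domain are at most exponential in the input size. Ternary search on each piece therefore reaches the required accuracy in polynomially many steps. □

**Corollary 3.** *Under the Exponential Time Hypothesis and Assumption 1, SNAMCF($g$) cannot be solved in time $2^{o(m)}$ times a polynomial in the input size, even on the networks of Theorem 1.*

*Proof.* The reduction uses $m=10q+15$ arcs. Under the hypothesis, Subset Sum cannot be solved in time $2^{o(q)}$ times a polynomial [16]. □

For concave $g$, this is tight up to the constant in the exponent, since $\mathcal X$ has at most $3^m$ vertices.

## 5 INTEGER MEAN-STANDARD DEVIATION FLOWS

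The objective of IMSDMCF is convex, so a different construction is needed. The standard deviation is linear along every ray from the origin. We choose the means so that the objective is constant along one such ray. The problem then becomes that of finding an integer point close to the ray.

### 5.1 A system of congruences

We reduce from Positive One-in-Three Satisfiability [9]. There are $\nu$ binary variables and $r$ clauses, each a set of three variables. The question is whether some assignment sets exactly one variable of each clause to one. Put $h=\nu+r$.

**Lemma 4.** *One can compute in polynomial time positive integers $K$, $P$, $v_1,\dots,v_h$ and rationals $\alpha_i,\sigma_i\in(0,1)$ for which*

$$\Psi(\mathbf z)=\sum_{i=1}^hv_i(z_i-\alpha_iz_0+\sigma_i)^2,\qquad\mathbf z=(z_0,\dots,z_h)\in\mathbb Z^{h+1},$$

*has the following properties:*

1. *If the instance is satisfiable, then $\Psi(\mathbf z)\le K-10$ for some $\mathbf z\in\{0,\dots,P\}^{h+1}$.*
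2. *Otherwise, $\Psi(\mathbf z)\ge K+10$ for all $\mathbf z\in\mathbb Z^{h+1}$.*
3. *Each $P\alpha_i$ is an integer. The numbers $K$, $v_i$, $v_i\alpha_i$, $v_i\alpha_i^2$, and $v_i\sigma_i$ are integers bounded by a polynomial in $h$.*

*Proof.* By the prime number theorem, there is an even $M\ge64r$, polynomial in $h$, such that $[M,2M]$ contains distinct primes $p_1,\dots,p_\nu$. These can be found by trial division. Put $P=\prod_ip_i$, $q_i=\lfloor p_i/4\rfloor$, and $K=(\nu+1/2)M^6$. Use one term of $\Psi$ for each variable and each clause:

| Term | $\alpha$ | $\sigma$ | $v$ |
|---|---|---|---|
| Variable $i$ | $1/p_i$ | $1/(2p_i)$ | $4M^6p_i^2$ |
| Clause $C$ | $\sum_{i\in C}q_i/p_i$ | $1/4$ | $16\prod_{i\in C}p_i^2$ |

Property 3 is immediate, and $16M^6\le v_C\le1024M^6$.

For each variable, put $\xi_i=z_0-p_iz_i$. Its term equals $M^6(1-2\xi_i)^2$. This is $M^6$ if $\xi_i\in\{0,1\}$, and at least $9M^6$ otherwise. When all $\xi_i$ are binary, put $\xi(C)=\sum_{i\in C}\xi_i$. Then

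$$z_C-\alpha_Cz_0+\tfrac14=\Big(z_C-\sum_{i\in C}q_iz_i\Big)+\frac{1-\xi(C)}4+\eta_C,\qquad0\le\eta_C\le\frac{\xi(C)}M.\tag{5}$$

Given a satisfying assignment $\boldsymbol\xi$, the Chinese remainder theorem provides $z_0\in[0,P)$ with $z_0\equiv\xi_i\pmod{p_i}$ for all $i$. Set $z_i=(z_0-\xi_i)/p_i$ and $z_C=\sum_{i\in C}q_iz_i$. All these numbers lie in $[0,P]$, and (5) gives

$$\Psi(\mathbf z)\le\nu M^6+1024rM^4\le(\nu+\tfrac14)M^6\le K-10.$$

Now suppose that the instance is unsatisfiable. If some $\xi_i$ is not binary, then $\Psi\ge(\nu+8)M^6$. Otherwise some clause has $\xi(C)\in\{0,2,3\}$, and (5) has absolute value at least $1/4-3/M\ge1/5$. In both cases, $\Psi\ge(\nu+16/25)M^6\ge K+10$. □

### 5.2 The objective near a ray

Write $\langle\mathbf x,\mathbf y\rangle=\mathbf x^T\mathbf V\mathbf y$ and $\|\mathbf x\|=\sqrt{\langle\mathbf x,\mathbf x\rangle}$. For a vector $\boldsymbol\theta$ with $\|\boldsymbol\theta\|=\bar\lambda\ge1$, define

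$$f(\mathbf x)=\bar\lambda\|\mathbf x\|-\langle\boldsymbol\theta,\mathbf x\rangle,\qquad\Delta(\mathbf x)=\|\mathbf x\|^2-\frac{\langle\boldsymbol\theta,\mathbf x\rangle^2}{\bar\lambda^2}.$$

Here $\Delta$ is the squared distance to the line through $\boldsymbol\theta$. It is unchanged when a multiple of $\boldsymbol\theta$ is added to $\mathbf x$.

**Lemma 5.** *If $Y\ge1$, $L=2Y^3$, and $\|\mathbf x-L\boldsymbol\theta\|\le Y$, then $|2Lf(\mathbf x)-\Delta(\mathbf x)|\le1$.*

*Proof.* Put $p=\langle\boldsymbol\theta,\mathbf x\rangle/\bar\lambda$. Both $p$ and $\|\mathbf x\|$ are within $Y$ of $L\bar\lambda$, and

$$2Lf(\mathbf x)=\Delta(\mathbf x)\,\frac{2L\bar\lambda}{\|\mathbf x\|+p}.$$

Since $Y\le L\bar\lambda/2$, the fraction differs from one by at most $2Y/L$. Also $0\le\Delta(\mathbf x)\le Y^2$. The error is therefore at most $2Y^3/L=1$. □

### 5.3 The networks

**Theorem 2.** *IMSDMCF with independent arc costs, and with capacities and supplies written in binary, is NP-complete in each of the following cases:*

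*(a) The network consists of two nodes and parallel arcs, all means and variances are positive, and $\bar\lambda$ is any fixed positive rational.*

*(b) The network is series-parallel, and the means, the variances, and $\bar\lambda$ are non-negative integers bounded by a polynomial in $m$.*

*Proof.* The problem is in NP, since the value of an integer flow can be compared with a threshold by checking a sign and squaring. For hardness, take the data of Lemma 4 and put

$$\alpha_0=1,\quad S=\sum_{i=1}^hv_i,\quad\bar\lambda=S+K+10,\quad R=(h+1)P,\quad Y=3\bar\lambda R,\quad L=2Y^3.$$

Each $L\alpha_i$ is an integer, because $P$ divides $L$.

*Construction.* Join a source to a sink by routes $0,\dots,h$ and one spare arc. The first arc of route $i$ has capacity $L\alpha_i+P$, and the spare arc has capacity $R$. The source has supply $R+L\sum_{i=0}^h\alpha_i$, and the sink absorbs all supply. Route 0 is a single arc. We set $\theta=1$ on route 0 and $\theta=0$ on the spare arc. The other routes depend on the case.

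- In case (a), route $i\ge1$ is one arc, with variance $v_i$ and $\theta_i=\alpha_i-\sigma_i/L$. The spare arc has variance $1/R^2$. Put $K_0=0$.
- In case (b), route $i\ge1$ consists of two arcs meeting at a node of supply one. Their variances are $(1-\sigma_i)v_i$ and $\sigma_iv_i$, in that order, and the second has capacity one greater than the first. Both have $\theta$-value $\theta_i=\alpha_i$. The spare arc has variance zero. Put $K_0=\sum_i\sigma_i(1-\sigma_i)v_i\le S$.

In both cases, $W\equiv\sum_{i=1}^hv_i\theta_i^2\le S$. Give route 0 the variance $v_0=\bar\lambda^2-W>0$, so that $\|\boldsymbol\theta\|=\bar\lambda$.

Give the first arc of each route $i$ the mean $2\bar\lambda^2-v_i\theta_i>0$. Give the spare arc the mean $2\bar\lambda^2$, and any second arcs the mean zero. The total flow leaving the source is fixed, and each second arc carries one unit more than its first arc. On feasible flows, the objective therefore equals $f(\mathbf x)$ plus a known constant.

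*Feasible flows.* Write the flow on the first arc of route $i$ as $L\alpha_i+z_i$. The spare arc carries $R-\sum_iz_i$. Every $\mathbf z\in\{0,\dots,P\}^{h+1}$ thus gives a feasible flow. Conversely, a feasible integer flow has $z_i\le P$ and $\sum_iz_i\ge0$, so $|z_i|\le R$.

It follows that every entry of $\mathbf x-L\boldsymbol\theta$ has absolute value at most $R+1$. The variances sum to at most $2\bar\lambda^2$. Hence $\|\mathbf x-L\boldsymbol\theta\|\le Y$, and Lemma 5 applies to every feasible integer flow.

*Distance to the ray.* Let $\mathbf w=\mathbf x-(L+z_0)\boldsymbol\theta$. This vector vanishes on route 0. The Cauchy-Schwarz inequality on the other arcs gives

$$(1-W/\bar\lambda^2)\|\mathbf w\|^2\le\Delta(\mathbf w)=\Delta(\mathbf x)\le\|\mathbf w\|^2.\tag{6}$$

We claim that

$$\big|\|\mathbf w\|^2-\Psi(\mathbf z)-K_0\big|\le2.\tag{7}$$

Put $y_i=z_i-\alpha_iz_0$. In case (b), route $i$ contributes

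$$(1-\sigma_i)v_iy_i^2+\sigma_iv_i(y_i+1)^2=v_i(y_i+\sigma_i)^2+\sigma_i(1-\sigma_i)v_i,$$

so the left side of (7) is zero. In case (a), $w_i=y_i+\sigma_i+z_0\sigma_i/L$, with $|y_i+\sigma_i|\le3R$ and $|z_0\sigma_i/L|\le R/L$. The contribution of the routes therefore differs from $\Psi(\mathbf z)$ by at most $7SR^2/L\le1$. The spare arc contributes at most one. This proves (7).

*The threshold.* If the instance is satisfiable, Lemmas 4 and 5, together with (6) and (7), give a feasible integer flow with

$$2Lf(\mathbf x)\le K+K_0-7.$$

Otherwise every feasible integer flow has $\|\mathbf w\|^2\ge K+K_0+8$. Both $W$ and $K+K_0+8$ are at most $\bar\lambda$, so (6) gives $\Delta(\mathbf x)\ge K+K_0+7$. By Lemma 5,

$$2Lf(\mathbf x)\ge K+K_0+6.$$

Comparing the minimum of $f$ with $(K+K_0)/(2L)$ therefore decides the instance.

In case (b), property 3 of Lemma 4 shows that the means, the variances, and $\bar\lambda$ are polynomially bounded integers. In case (a), any prescribed rational weight $\lambda'>0$ is obtained by multiplying all variances by $(\bar\lambda/\lambda')^2$. □

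The integer MVMCF is solvable in polynomial time [14]. Thus, unless P = NP, no polynomial-time procedure solves IMSDMCF exactly by calling a mean-variance solver, however it chooses the weights.

## 6 CONCLUSION

This paper established two limits on parametric search for network flows. One arc with a smooth cost of negative curvature makes the minimum cost flow problem NP-hard, under the computability condition of Assumption 1. Requiring integer flows makes the mean-standard deviation problem NP-complete, although the mean-variance problem remains polynomial.

Both reductions use large numbers and create exponentially small relative gaps. They rule out exact algorithms, and running times polynomial in the number of digits of accuracy, unless P = NP. They are consistent with approximation schemes such as [6], and with good performance on typical data. They also do not cover integer flows with small capacities. A further question is which minor-closed classes of networks, beyond treewidth two, make the problem with one concave arc tractable.

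## APPENDIX

The following cases show that Theorem 1 needs large capacities, large costs, and treewidth three, unless P = NP. The arguments are standard. The monotonicity used in the third goes back to Duffin [8] and to Granot and Veinott [11].

**Proposition 1.** *Let $g$ be concave. A list of flows containing an optimal solution of SNAMCF($g$) can be computed in polynomial time in each of these cases:*

1. *The capacities and supplies are polynomially bounded integers.*
2. *The linear costs are polynomially bounded integers.*
3. *The underlying undirected graph has treewidth at most two.*

*Proof.* In the first case, some optimal vertex is integer. It suffices to solve (4) for every integer $z\in[0,u_e]$.

For the other cases, note that $\Phi$ is piecewise linear and $\Phi+g$ is concave on each piece. It therefore suffices to find the breakpoints of $\Phi$ and the endpoints of its domain.

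In the second case, let $C$ bound the absolute values of the costs. Each slope of $\Phi$ is the cost of a simple residual cycle, and hence an integer in $[-nC,nC]$. Minimizing $\boldsymbol\mu^T\mathbf x-\pi x_e$ for every $\pi\in\mathbb Z+1/2$ with $|\pi|\le nC+1/2$ produces all the required points.

In the third case, start from a cheapest flow among those with the smallest feasible $x_e$. Repeatedly augment as far as possible along a cheapest simple residual cycle that uses $e$ forward. This is the successive shortest path method, and it traces $\Phi$ [2]. The graph has no $K_4$ minor. By Duffin's theorem [8], any two cycles that traverse $e$ in the same direction then agree in direction on every other edge they share. Each arc flow therefore changes monotonically. Every augmentation brings an arc to a bound that it never leaves, so there are at most $m$ augmentations. □

## REFERENCES

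[1] S. Ahmed, Q. He, S. Li, and G. L. Nemhauser. On the computational complexity of minimum-concave-cost flow in a two-dimensional grid. *SIAM Journal on Optimization*, 26(4), 2016.

[2] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice-Hall, 1993.

[3] A. Atamtürk, C. Deck, and H. Jeon. Successive quadratic upper-bounding for discrete mean-risk minimization and network interdiction. *INFORMS Journal on Computing*, 32(2), 2020.

[4] S. D. Boyles and S. T. Waller. A mean-variance model for the minimum cost flow problem with stochastic arc costs. *Networks*, 56(3), 2010.

[5] C. Buchheim and J. Kurtz. Robust combinatorial optimization under convex and discrete cost uncertainty. *EURO Journal on Computational Optimization*, 6(3), 2018.

[6] A. Del Pia. Subdeterminants and concave integer quadratic programming. *SIAM Journal on Optimization*, 29(4), 2019. arXiv:1810.02763.

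[7] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. *ACM Transactions on Algorithms*, 15(1), 2019.

[8] R. J. Duffin. Topology of series-parallel networks. *Journal of Mathematical Analysis and Applications*, 10(2), 1965.

[9] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[10] C. Gokalp, S. D. Boyles, and A. Unnikrishnan. Mean-standard deviation model for minimum cost flow problem. Manuscript, November 2022.

[11] F. Granot and A. F. Veinott, Jr. Substitutes, complements and ripples in network flows. *Mathematics of Operations Research*, 10(3), 1985.

[12] G. M. Guisewite and P. M. Pardalos. Minimum concave-cost network flow problems: Applications, complexity, and algorithms. *Annals of Operations Research*, 25, 1990.

[13] G. M. Guisewite and P. M. Pardalos. A polynomial time solvable concave network flow problem. *Networks*, 23(2), 1993.

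[14] D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37(4), 1990.

[15] H. Ishii, S. Shiode, T. Nishida, and Y. Namasuya. Stochastic spanning tree problem. *Discrete Applied Mathematics*, 3(4), 1981.

[16] K. Jansen, F. Land, and K. Land. Bounding the running time of algorithms for scheduling and packing problems. *SIAM Journal on Discrete Mathematics*, 30(1), 2016.

[17] A. Khani and S. D. Boyles. An exact algorithm for the mean-standard deviation shortest path problem. *Transportation Research Part B*, 81, 2015.

[18] B. Klinz and H. Tuy. Minimum concave-cost network flow problems with a single nonlinear arc cost. In *Network Optimization Problems*. World Scientific, 1993.

[19] J. C. Lagarias. The computational complexity of simultaneous Diophantine approximation problems. *SIAM Journal on Computing*, 14(1), 1985.

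[20] T. Matsui. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization*, 9(2), 1996.

[21] E. Nikolova, J. A. Kelner, M. Brand, and M. Mitzenmacher. Stochastic shortest paths via quasi-convex maximization. In *European Symposium on Algorithms*, 2006.

[22] P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1(1), 1991.

[23] G. Ruhe. Complexity results for multicriterial and parametric network flows using a pathological graph of Zadeh. *Zeitschrift für Operations Research*, 32, 1988.

[24] Z.-J. M. Shen, C. Coullard, and M. S. Daskin. A joint location-inventory model. *Transportation Science*, 37(1), 2003.

[25] H. Tuy, S. Ghannadan, A. Migdalas, and P. Värbrand. The minimum concave cost network flow problem with fixed numbers of sources and nonlinear arc costs. *Journal of Global Optimization*, 6(2), 1995.

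[26] N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming*, 5, 1973.
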